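# Non-Invasive Signals in Memristive Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A voltage that evaluates a memristive neural network also moves its weights. Known inference schemes undo this motion by using time-symmetric signals. We ask which other signals restore the network, whatever its weights are. We answer this for bounded measurable signals, flux-controlled memristors, closed switches, and a class of odd, nonlinear, analytic activation functions. In particular, we show that (1) a signal restores an $L$-layer network for every memristor characteristic if and only if it satisfies a recursive cancellation condition of order $L$; (2) for the arctangent memristor with hyperbolic tangent activation, a signal that violates this condition restores almost no state, provided that its nonzero channels have bounded ratios; and (3) for piecewise constant signals, each layer after the second replaces the group of restoring signals by its commutator subgroup. As an application, a stream of nonnegative inputs cannot be undone faster than it was applied once there is a hidden layer.

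**Index Terms.** Artificial neural networks, memristors, crossbar arrays, non-invasive inference, derived series.

## I. INTRODUCTION

A memristor is a resistor whose conductance depends on the history of the voltage across it [1]. Crossbar arrays of memristors store a matrix and multiply by it in the same place, so a cascade of such arrays can implement an artificial neural network in analog hardware. However, the signals that carry the data also change the stored weights. A signal is called *non-invasive* if all these changes have cancelled when it ends.

For one ideal memristor, a signal is non-invasive exactly when its integral is zero. This fact underlies read pulses for memories [2], a test for ideal memristors [3], and the reading of a single crossbar array [4]. In a network with hidden layers, the internal voltages are nonlinear functions of the input and of the moving weights, and all of them must integrate to zero. Heidema, van Waarde, and Besselink [5] showed that this happens at every depth if the activation function is odd and the input is odd on each half of its time interval.

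This condition is only sufficient. It does not tell us whether a long pulse can be undone by a short, strong one, whether several inputs can be undone in any order, or whether the activation function has to be odd. To our knowledge, the non-invasive signals of a multilayer network have not been determined.

Related questions have been studied for other systems. Hambly and Lyons [6] characterized the paths of bounded variation whose iterated integrals all vanish. For layered state-space models, depth has been related to the derived length of the groups and Lie algebras that suitably designed layers can track [7]–[9]. These results do not identify the signals that leave a given circuit unchanged. In a memristive network the form of every layer is fixed, the widths may be one, and the response depends nonlinearly on the input amplitude.

We define an *$L$-balanced* signal by a recursive pairing of times at which it takes opposite values. The definition involves only the signal and the depth $L$. For networks with all switches closed, our contributions are the following.

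1. For odd, nonlinear, analytic activation functions as in Assumption 1, a bounded measurable signal is non-invasive for all admissible memristors if and only if it is $L$-balanced. For an analytic activation function that is not odd, and $L\ge2$, no nonzero signal has this property.
2. For the particular memristor and activation functions in the examples of [5], a signal that is not $L$-balanced restores only a null set of states. Here we require the nonzero channels of the signal to have bounded ratios. This holds for all scalar signals and all piecewise constant signals.
3. The $L$-balanced piecewise constant signals form a group $N_L$, with $N_{L+1}=[N_L,N_L]$ for $L\geq2$. The number of pulses needed for a nontrivial element of $N_L$ grows exponentially with $L$.

The main difficulty lies in the necessity statements of 1) and 2), because a cancellation in a deep layer could involve different pairs of times for different weights. In 2) we also use analytic continuation, a tool that Fefferman [10] applied to static networks. The group theory in 3) adapts the description of commutator subgroups by flows on graphs [11], [12] and a length estimate of Elkasapy and Thom [13].

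Section II recalls the circuit and Section III formulates three problems, which are solved in Sections IV–VI. Section VII gives two applications and Section VIII concludes. Two lemmas are proved in the Appendix.

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbb 1$ for a vector of ones, $e_j$ for a standard basis vector, and $\odot$ for the element-wise product. Multi-index notation is used for monomials and derivatives. A *signal* is a bounded Borel function on a compact interval. An interior time $t$ is a *Lebesgue point* of a signal $v$ if $\int_{t-\epsilon}^{t+\epsilon}\|v(s)-v(t)\|\,ds=o(\epsilon)$. Almost every (a.e.) time is one. The $k$-dimensional Hausdorff measure is $\mathcal H^k$. We often use that the zero set of a real-analytic function on a connected domain is either null or the whole domain.

## II. MEMRISTIVE NEURAL NETWORKS

A flux-controlled memristor with voltage $V$, current $I$, and flux $\varphi$ satisfies $\dot\varphi=V$ and $I=W(\varphi)V$. As in [5], the memductance $W:\mathbb R\to\mathbb R$ is taken to be strictly increasing, Lipschitz continuous, and bounded above and below by positive constants. We call such a function *admissible*.

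Fix a depth $L$ and arbitrary widths $n_0,\dots,n_L\ge1$, and write $m=n_0$. With all switches closed, the circuit of [5] is described by

$$
P^0=u,\qquad \dot\varphi^\ell=\mathbb 1(P^{\ell-1})^\top,\qquad P^\ell=\sigma\big(W(\varphi^\ell)P^{\ell-1}\big),\qquad \ell\in[L].\tag{1}
$$

Here, $u:[0,T]\to\mathbb R^m$ is the input signal and $\varphi^\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ is the flux matrix of the $\ell$-th array. The functions $W$ and $\sigma$ act element-wise. The solution is obtained by integrating one layer after another.

**Assumption 1.** The activation function $\sigma$ is odd, strictly increasing, and Lipschitz continuous. In addition, it is real-analytic, it is not linear, and $\sigma'(0)>0$.

Assumption 1 is in force unless stated otherwise. Its first sentence is also assumed in [5].

**Remark 1.** Linear activation functions behave differently. For these, the flux increments in layer $\ell+1$ are linear combinations of increments of $g(\varphi^\ell_{kj})$, where $g'=W$. Hence every signal with zero integral restores every layer.

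## III. PROBLEM STATEMENT

A signal *restores* an initial state of (1) if $\varphi^\ell(T)=\varphi^\ell(0)$ for all $\ell\in[L]$. It is *non-invasive for $W$* if it restores every initial state. Such a signal can be used without knowing the weights.

The signals in [5] do not require knowledge of $W$ either. This leads to our first problem.

**Problem 1** (Unknown device). Find all signals that are non-invasive for every admissible $W$.

A designer who knows the device might hope for more signals. We examine this for

$$
W(\varphi)=W_0+\arctan\varphi,\qquad \sigma(r)=\alpha\tanh(\beta r),\tag{2}
$$

where $W_0>\pi/2$ and $\alpha,\beta>0$. The examples in [5] use $W_0=2$, with $(\alpha,\beta)=(1,1)$ and $(\alpha,\beta)=(3/2,1/2)$.

**Problem 2** (Known device). For the device (2), find the signals that restore a set of initial states of positive measure.

Finally, a *pulse train* is a piecewise constant signal with finitely many pieces.

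**Problem 3** (Dependence on depth). Determine how the non-invasive pulse trains change when a layer is added.

## IV. UNKNOWN DEVICE

### A. Balanced signals

**Definition 1.** A *pairing* of a signal $u$ on an interval $I$ is a Borel map $\iota:I\to I$ that preserves Lebesgue measure, satisfies $\iota\circ\iota=\mathrm{id}$, and is such that $u(\iota(t))=-u(t)$ for a.e. $t\in I$.

**Definition 2.** On an interval $I$, a signal $u$ is

1. *1-balanced* if $\int_Iu=0$;
2. *2-balanced* if it has a pairing such that $u(t)\odot\int_t^{\iota(t)}u=0$ for a.e. $t$;
3. *$L$-balanced*, for $L\geq3$, if it has a pairing such that, for a.e. $t$, it is $(L-1)$-balanced on the interval between $t$ and $\iota(t)$.

Thus, every value must be matched by its exact opposite, and what happens in between must cancel to one order less. In item 2, this is required only of the channels that are nonzero at time $t$.

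A signal with a pairing has zero integral. By induction, an $L$-balanced signal is therefore $(L-1)$-balanced. The signals in [5] are balanced of every order, with $\iota$ a reflection on each half of the interval. The next lemma extends the reflection argument of [5, Lemma 1].

**Lemma 1.** *An $L$-balanced signal is non-invasive for every admissible $W$.*

*Proof.* The case $L=1$ is clear. Let $L\geq2$. By induction, the first $L-1$ layers are restored. Since $\iota$ preserves measure, it suffices to show that $P^{L-1}(\iota(t))=-P^{L-1}(t)$ a.e.

If $L=2$, each column $j$ of $\varphi^1$ with $u_j(t)\ne0$ has the same value at $t$ and $\iota(t)$. The other columns do not contribute to $P^1$, so the claim follows from the oddness of $\sigma$.

If $L\ge3$, we apply the induction hypothesis between $t$ and $\iota(t)$. It shows that $\varphi^1,\dots,\varphi^{L-1}$ have the same values at these two times. For fixed fluxes, $P^{L-1}$ is an odd function of $u$. ∎

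### B. A test chain

For the converse, we use a chain with one neuron per layer and two parameters per synapse. Let $\Theta$ be the solution of

$$
\partial_x\Theta=\sin^2\Theta,\qquad\Theta(\theta,0)=\theta,
$$

and put $\psi(\theta,x)=\Theta(\theta,x)-\theta$. The function $\psi$ is real-analytic on $\mathbb R^2$ and $\pi$-periodic in $\theta$. It satisfies $|\psi|<\pi$ and vanishes for $\theta\in\pi\mathbb Z$. For $\theta\notin\pi\mathbb Z$,

$$
\psi(\theta,x)=\arctan(z+x)-\arctan z,\qquad z=-\cot\theta.\tag{3}
$$

Near $\theta=0$ we have $\tan\Theta=\tan\theta/(1-x\tan\theta)$. Hence $\Theta/\theta$ is an analytic function of $(\theta,\xi)$, with $\xi=\theta x$, that equals $1/(1-\xi)$ at $\theta=0$. For bounded $x$ and small $\theta$, this gives

$$
\psi(\theta,x)=\sum_{k\ge1}\theta^{k+1}q_k(x),\tag{4}
$$

where $q_k$ is a monic polynomial of degree $k$ with $q_k(0)=0$.

For a signal $v:[0,T]\to\mathbb R^d$ and $\lambda=(\theta,c)\in\mathbb R^d\times\mathbb R^d$, define

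$$
(\mathcal L_\lambda v)(t)=\sigma\Big(\sum_{j=1}^d\big(c_j+\psi(\theta_j,x_j(t))\big)v_j(t)\Big),\qquad x(t)=\int_0^tv.\tag{5}
$$

The *test chain* is given by

$$
p^0=u,\qquad x^\ell(t)=\int_0^tp^{\ell-1},\qquad p^\ell=\mathcal L_{\lambda^\ell}\,p^{\ell-1}.
$$

Here, $d=m$ in the first layer. In each layer $\ell\ge2$ we have $d=1$, and we replace $\sigma$ by $\sigma(n_{\ell-1}\,\cdot)$, which also satisfies Assumption 1. Note that $x^\ell$ depends only on $\lambda^1,\dots,\lambda^{\ell-1}$.

**Definition 3.** A signal *closes the chain to depth $L$* if $x^\ell(T)=0$ for all $\ell\in[L]$ and all parameter values.

We need three facts about the chain.

- **(F1)** The signals $x^\ell$ and $p^\ell$ are real-analytic functions of the parameters, in the supremum norm. Indeed, integration and composition with real-analytic functions preserve this property. In particular, each parameter derivative of $x^\ell$ is Lipschitz in $t$, locally uniformly in the parameters.
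- **(F2)** A Lebesgue point of $u$ is a Lebesgue point of every $p^\ell$, for all parameter values. This holds because (5) is locally Lipschitz in $(x(t),v(t))$.
- **(F3)** If $x^\ell(s)=x^\ell(t)$ for all $\ell\in[L]$ and all parameter values, then $u|_{[s,t]}$ closes the chain to depth $L$.

To see (F3), restart the chain at time $s$. By the flow property of $\Theta$, this replaces the parameters of each synapse by

$$
(\theta,c)\mapsto\big(\Theta(\theta,x(s)),\ c+\psi(\theta,x(s))\big).
$$

For fixed $x(s)$, this is a bijection of $\mathbb R^2$. Since $x(s)$ depends only on earlier layers, the restarted chain attains all parameter values.

The following two lemmas concern the single layer (5). They are proved in Appendices A and B. The first extracts a pairing from the last layer.

**Lemma 2.** *Suppose that $\int_0^T\mathcal L_\lambda v=0$ for all $\lambda$. Then $v$ has a pairing $\iota$ such that $v(t)\odot(x(\iota(t))-x(t))=0$ a.e., and $\iota(t)=t$ whenever $v(t)=0$.*

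The second carries this pairing back towards the input.

**Lemma 3.** *Let $t$ be a Lebesgue point of $v$ with $v(t)\neq0$. Write $p_\lambda=\mathcal L_\lambda v$ and $y_\lambda(s)=\int_0^sp_\lambda$. Then, for a.e. $\lambda$, we have $p_\lambda(t)\ne0$ and, for all Lebesgue points $s$ of $v$,*

$$
y_\lambda(s)=y_\lambda(t),\ \ p_\lambda(s)=-p_\lambda(t)\quad\Longrightarrow\quad x(s)=x(t),\ \ v(s)=-v(t).
$$

**Proposition 1.** *A signal that closes the chain to depth $L$ is $L$-balanced.*

*Proof.* The case $L=1$ is immediate, and the case $L=2$ follows from Lemma 2. Let $L\geq3$ and assume the result for $L-1$. Write $\lambda=(\lambda^1,\dots,\lambda^{L-2})$, and let $\Lambda$ be the set of Lebesgue points of $u$.

Call $(t,\lambda)$ *good* if $p^{L-2}(t)\ne0$ and every $s\in\Lambda$ that satisfies

$$
x^{L-1}(s)=x^{L-1}(t),\qquad p^{L-2}(s)=-p^{L-2}(t)\tag{6}
$$

at this $\lambda$ has two further properties: $u(s)=-u(t)$, and $x^\ell(s)=x^\ell(t)$ for all $\ell\in[L-1]$ and *all* parameter values. The exceptional sets below are projections of Borel sets along $s$. They are therefore Lebesgue measurable [14], and Fubini's theorem applies to them.

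Fix $t\in\Lambda$ with $u(t)\ne0$. Using (F2), apply Lemma 3 to each of the layers $1,\dots,L-2$. For a.e. $\lambda$, we find that $p^{L-2}(t)\neq0$ and that (6) implies

$$
x^\ell(s)=x^\ell(t),\qquad p^{\ell-1}(s)=-p^{\ell-1}(t),\qquad \ell=L-1,\dots,1.
$$

For $\ell=1$, these equations do not involve $\lambda$. Their solutions $s\in\Lambda$ are isolated, because $\dot x^1(s)\ne0$, so there are countably many. For each such $s$ and each $\ell$, the analytic function $\lambda\mapsto x^\ell(s)-x^\ell(t)$ vanishes either identically or only on a null set. Hence $(t,\lambda)$ is good for a.e. $\lambda$.

By Fubini's theorem, we can now fix $\lambda$ such that $(t,\lambda)$ is good for a.e. $t$ with $u(t)\ne0$. Since $x^L(T)=0$ for all $\lambda^{L-1}$, Lemma 2 gives a pairing $\iota$ of the scalar signal $p^{L-2}$.

If $u(t)=0$, then $p^{L-2}(t)=0$ and $\iota(t)=t$. For almost every other $t$, the time $s=\iota(t)$ lies in $\Lambda$ and satisfies (6). Thus $\iota$ is a pairing of $u$. By (F3) and the induction hypothesis, $u$ is $(L-1)$-balanced between $t$ and $\iota(t)$ for a.e. $t$. ∎

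### C. Characterization

We can now solve Problem 1.

**Theorem 1.** *Consider (1) with any depth $L$, any widths, and $\sigma$ satisfying Assumption 1. A signal is non-invasive for every admissible $W$ if and only if it is $L$-balanced.*

*Proof.* By Lemma 1 and Proposition 1, it remains to show that a signal that is non-invasive for every admissible $W$ closes the chain to depth $L$. We may take $L\ge2$.

Number the synapses of the first $L-1$ layers of the chain by $i=1,\dots,m+L-2$. Choose

$$
\theta_i\in(0,\pi),\qquad c_i\in(10i,10i+1),
$$

and let $R>0$ bound all components of all $x^\ell(t)$. The functions $c_i+\psi(\theta_i,\cdot)$ are strictly increasing and Lipschitz. Their ranges are positive, separated, and ordered by $i$. Hence there is an admissible $W$ with

$$
W(3Ri+x)=c_i+\psi(\theta_i,x)\qquad\text{for all } i \text{ and all }|x|\le R.
$$

Initialize column $j$ of $\varphi^1$ at $3Rj$. For $\ell\ge2$, initialize every entry of $\varphi^\ell$ at $3R(m+\ell-1)$. Then $P^\ell=\mathbb 1p^\ell$ for $\ell\in[L-1]$, so non-invasiveness gives $x^\ell(T)=0$ for all $\ell\in[L]$. This holds on an open set of parameters, and hence for all parameters by (F1). ∎

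The same construction shows that the activation function has to be odd.

**Corollary 1.** *Let $L\ge2$. In place of Assumption 1, let $\sigma$ be real-analytic and not odd. Then no signal that is nonzero on a set of positive measure is non-invasive for every admissible $W$.*

*Proof.* The preceding proof used only the analyticity of $\sigma$ to close the chain. Taking $\theta=0$ and $c=\epsilon e_j$ in the first layer gives $\int_0^T\sigma(\epsilon u_j)=0$ for all $\epsilon$ and $j$. There is an even $n\geq0$ with $\sigma^{(n)}(0)\ne0$. Thus $\int_0^Tu_j^n=0$ for all $j$, which is a contradiction. ∎

**Remark 2.** Corollary 1 covers $\sigma(r)=\tanh(r+b)$ with $b\ne0$. The absence of such a bias, which is adopted in [5] as a simplification, is therefore necessary for a device-independent scheme.

## V. KNOWN DEVICE

In the proof of Theorem 1, we adapted $W$ to the parameters of the chain. For the device (2), only the initial fluxes can be varied, which leaves one parameter per synapse. We will recover the second parameter from the periodicity of $\psi$.

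**Definition 4.** A signal $u$ has *comparable channels* if there is a constant $C$ such that $|u_i(t)|\le C|u_j(t)|$ for all $i,j,t$ with $u_j(t)\ne0$.

This class contains all scalar signals, all pulse trains, and all finite concatenations of signals $\hat uQ(t)$, where $\hat u\in\mathbb R^m$ and $Q$ is any scalar signal. The next theorem solves Problem 2 within this class.

**Theorem 2.** *Consider (1) with the device (2), any depth $L$, and any widths. Let $u$ have comparable channels. If $u$ is $L$-balanced, it restores every initial state. Otherwise, the initial states that it restores form a set of Lebesgue measure zero.*

*Proof.* The first claim follows from Lemma 1. Suppose that $u$ restores a set of positive measure. The final state is an analytic function of the initial state, so $u$ restores every state. In particular, $x^1(T)=0$. By Proposition 1, it suffices to fix $\ell\in\{2,\dots,L\}$ and show that $F=x^\ell(T)$ vanishes for all parameter values.

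*Step 1: a lattice of zeros.* By (3), for $\theta\in(0,\pi)$,

$$
W(-\cot\theta+x)=\big(W_0-\tfrac\pi2+\theta\big)+\psi(\theta,x).
$$

Consider initial states in which the rows of $\varphi^1$ are equal and each later flux matrix has equal entries. These show that $F=0$ if every synapse satisfies $c=W_0-\pi/2+\theta$ with $\theta\in(0,\pi)$. By analyticity, the same is true with all $\theta$ ranging over $\mathbb R$. By periodicity, $F=0$ whenever every synapse satisfies

$$
c\in W_0-\tfrac\pi2+\theta+\pi\mathbb Z.\tag{7}
$$

We remove the constraint (7) from the layers $k=\ell-1,\dots,1$, in this order.

*Step 2: reduction to polynomial functionals.* Suppose that (7) has been removed from the layers after $k$, and let $\mu$ collect their parameters. By (4), the weights in these layers are power series in $\mu$ without constant term. By induction over these layers, every Taylor coefficient of $F$ at $\mu=0$ has the form $\Phi(p^k)$, where $\Phi$ consists of finitely many linear combinations, products, and integrations. If there are no later layers, take $\Phi(p)=\int_0^Tp$.

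Each such $\Phi$ is defined for complex-valued signals and satisfies $|\Phi(p)|\le C'(1+\|p\|_\infty)^N$ for some $C'$ and $N$. We know that $\Phi(p^k)=0$ when the layers $1,\dots,k$ satisfy (7). It suffices to extend this identity to all $c$ in layer $k$.

*Step 3: interpolation.* Fix all parameters of the layers $1,\dots,k$, except for one coordinate $c_j$ in layer $k$. Write $v=p^{k-1}$. At times with $v_j(t)=0$, the value $p^k(t)$ does not depend on $c_j$. At all other times,

$$
p^k(t)=\alpha\operatorname{sign}(v_j(t))\tanh\big(\beta'|v_j(t)|\,(c_j+b(t))\big),
$$

where $\beta'>0$, and $b$ is real and independent of $c_j$. Moreover, $|b|\le R$ for some $R$. For $k\ge2$ this holds because $v$ is scalar, and for $k=1$ because the channels are comparable.

For $\operatorname{Re}\zeta>0$ we have

$$
|\tanh\zeta|\le2|\zeta|/\operatorname{Re}\zeta.
$$

Indeed, $|\tanh\zeta|\le\tan1<2$ if $|\zeta|\le1$, and otherwise we use $|\tanh\zeta|\le\coth(\operatorname{Re}\zeta)\le1+1/\operatorname{Re}\zeta$. It follows that $c_j\mapsto\Phi(p^k)$ is holomorphic on the half-plane $\operatorname{Re}c_j>R+1$, and that $\Phi(p^k)/c_j^N$ is bounded there.

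A bounded holomorphic function on a right half-plane that vanishes on an infinite real arithmetic progression is zero, since its zeros violate the Blaschke condition [15, Thm. 15.23]. Thus, if $\Phi(p^k)$ vanishes for all $c_j$ satisfying (7), it vanishes on the half-plane. By (F1), it then vanishes for all real $c_j$. Applying this to each $j$ in turn removes (7) from layer $k$, which completes the induction. ∎

**Remark 3.** The device (2) is thus a universal test. Suppose that a signal with comparable channels restores a positive-measure set of states of one such network, even of width one. Then it restores every network (1) with the same depth and input dimension, for all admissible $W$ and all $\sigma$ satisfying Assumption 1.

## VI. PULSE TRAINS

Choose a set $\mathcal A\subset\mathbb R^m\setminus\{0\}$ that contains exactly one of $a$ and $-a$ for each $a\ne0$. For $a\in\mathcal A$ and $\tau\in\mathbb R$, let $a^\tau$ denote a pulse with value $\operatorname{sign}(\tau)a$ and duration $|\tau|$. We call this an *$a$-pulse*. Note that $a$ and $2a$ give different letters.

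After deleting the intervals on which it is zero, a pulse train is a word in these symbols. Modulo the rules

$$
a^\tau a^{\tau'}=a^{\tau+\tau'},\qquad a^0=1,\tag{8}
$$

these words form a group $G$. It is the free product of the groups $\mathbb R_a=\{a^\tau:\tau\in\mathbb R\}$. We write $[u]$ for the element defined by $u$.

Since $\sigma$ is odd, negating the input negates the vector field in (1). Hence $G$ acts on the states. Let $N_L$ be the normal subgroup of elements that act trivially at depth $L$ for every admissible $W$. By Theorem 1, $[u]\in N_L$ if and only if $u$ is $L$-balanced. By Theorem 2, $N_L$ is also the kernel of the action for the single device (2).

The groups $N_1$ and $N_2$ are described directly by Definition 2. The following theorem determines the others and solves Problem 3.

**Theorem 3.** *Under Assumption 1, the following hold.*

1. *$N_{L+1}=[N_L,N_L]$ for all $L\geq2$. If $m=1$, this also holds for $L=1$.*
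2. *All inclusions $N_1\supset N_2\supset\cdots$ are strict.*
3. *The least number $\gamma_L$ of pulses in a nontrivial element of $N_L$ satisfies $4\cdot3^{L-2}\le\gamma_L\le4^L$ for $L\ge2$.*

*Proof.* Let $L\ge1$ and $H=G/N_L$. Since $N_L\subset N_1$, each $\mathbb R_a$ embeds in $H$. For a pulse train $u$, let $h(t)\in H$ be the class of $u|_{[0,t]}$. Then $u$ is $L$-balanced between $s$ and $t$ if and only if $h(s)=h(t)$. We claim that

$$
u\text{ has a pairing with }h\circ\iota=h\text{ a.e.}\quad\Longleftrightarrow\quad[u]\in[N_L,N_L].\tag{9}
$$

During an $a$-pulse, $h(t)$ moves at unit speed along a coset of $\mathbb R_a$, which is a copy of the real line. A pairing as in (9) exists exactly when the $a$-pulses cross almost every point of every such line equally often in both directions. For the sufficiency of this condition, subdivide each line at the pulse endpoints and match opposite traversals of each segment.

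The signed number of crossings is a compactly supported step function on the line, so it vanishes exactly when it has no jumps. The left side of (9) is therefore equivalent to the following condition.

$(*)$ For all $a\in\mathcal A$ and $h\in H$, as many $a$-pulses start at $h$ as end at $h$.

Consider the bipartite graph $\Gamma$ whose vertices are the elements $h\in H$ and the pairs $(a,h\mathbb R_a)$, with an edge between $h$ and $(a,h\mathbb R_a)$. A pulse $a^\tau$ starting at $h$ traces the walk

$$
h\to(a,h\mathbb R_a)\to ha^\tau.
$$

Reduced words correspond bijectively to walks without backtracking that start at $1$ and end in $H$. Thus $N_L$ is the fundamental group of $\Gamma$, and in particular it is free. Condition $(*)$ says that the walk of $u$ crosses each edge equally often in both directions. Equivalently, the walk is closed and trivial in homology, which means that $[u]\in[N_L,N_L]$. This proves (9).

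For $L\ge2$, the left side of (9) is the definition of an $(L+1)$-balanced signal. For $L=1$, it implies that $u$ is 2-balanced. The converse holds if $m=1$, since the pairing can be taken to be the identity where $u=0$. This proves item 1.

We have $[G,G]\subset N_1$ and $[N_L,N_L]\subset N_{L+1}$ for all $L$. Hence $N_L$ contains the $L$-fold nested commutator of $2^L$ distinct letters, which is a reduced word with $4^L$ pulses. So $N_L$ is a nontrivial free group and differs from its commutator subgroup.

In a nontrivial reduced word in $N_2$, the exponents of each letter sum to zero. Such a word therefore contains at least two letters, each at least twice, and $\gamma_2\ge4$. On the other hand, two pulses with different amplitudes and opposite areas form an element of $N_1$. This proves item 2 and the upper bound in item 3.

It remains to show that $\gamma_{L+1}\ge3\gamma_L$ for $L\ge2$, which is the analogue of [13, Thm. 4.1]. By translation, every cycle of $\Gamma$ has at least $2\gamma_L$ edges. Take a shortest nontrivial element of $N_{L+1}$ and cyclically reduce its walk. The result has length at most $2\gamma_{L+1}$. It is trivial in homology, so it uses each of its edges at least twice.

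Its support is connected, has minimum degree at least two, and is not a single cycle. The support therefore contains either two edge-disjoint cycles or three internally disjoint paths with common endpoints. In both cases it has at least $3\gamma_L$ edges. Hence $2\gamma_{L+1}\ge6\gamma_L$. ∎

**Corollary 2.** *Let Assumption 1 hold and let $L\ge2$. A train of fewer than $4\cdot3^{L-2}$ pulses is non-invasive for every admissible $W$ if and only if the rules (8) reduce it to the empty word. The same criterion holds for the device (2).*

In other words, once the depth exceeds a logarithm of the number of pulses, the pulses must be undone in last-in, first-out order.

## VII. APPLICATIONS

In this section, "non-invasive" can be read in the setting of either Theorem 1 or Theorem 2.

### A. Application 1: schemes that fail when a layer is added

Apply $\hat u\ne0$ for a time $2\tau$ and then $-2\hat u$ for a time $\tau$. This signal restores every single crossbar array. It has no pairing, so it is not non-invasive for any $L\ge2$.

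Next, let $m=2$ and apply $e_1,e_2,-e_1,-e_2$, each for one time unit. Pair $t$ with $3-t$ on the first and third pulses, and with $5-t$ on the other two. This shows that the signal is 2-balanced, so it restores every network with $L=2$. By Corollary 2, it is not 3-balanced. For the device (2), it thus restores almost no state of a network with $L=3$.

### B. Application 2: the fastest reset

If $L\ge2$, a non-invasive signal has a pairing, so it spends equal times at $\hat u$ and $-\hat u$. The block signal of [5] holds $\hat u\neq0$ for a time $2\tau$ and lasts $4\tau$. It is therefore as short as any non-invasive signal with this holding time, even if arbitrarily large amplitudes are allowed.

More generally, let $u$ be componentwise nonnegative and a.e. nonzero on $[0,T]$, as for a stream of grayscale images. Suppose that $u$ is extended to a non-invasive signal on $[0,T+T']$.

**Corollary 3.** *If $L\ge2$, then $T'\ge T$. If $L\ge3$ and $T'=T$, then $u(2T-t)=-u(t)$ a.e.*

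*Proof.* A pairing maps almost all of $[0,T]$ into $[T,T+T']$, so $T'\ge T$.

If $T'=T$, the pairing exchanges the two halves up to null sets. Then $\rho(t)=\mathbb 1^\top\int_0^tu$ increases strictly from zero on the first half and decreases strictly to zero on the second. For $L\ge3$, the pairing of Definition 2 satisfies $\rho\circ\iota=\rho$ a.e. Each sublevel set of $\rho$ thus has the same length in both halves. It follows that $\rho(2T-t)=\rho(t)$, and so $\iota(t)=2T-t$ a.e. ∎

## VIII. CONCLUSIONS

For the activation functions of Assumption 1 and closed switches, we have shown that the signals that are non-invasive for all admissible memristors are exactly the $L$-balanced ones. The answer depends on the depth, but not on the widths or on the particular activation function. For signals with comparable channels, knowing that the device is (2) gives no further non-invasive signals. For pulse trains, each layer after the second corresponds to one step in a derived series.

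We do not know whether Theorem 2 holds without comparable channels. Time-varying switches and approximate restoration also remain to be studied.

## IX. APPENDIX

Throughout, $\Lambda$ denotes the Borel set of Lebesgue points of $v$. We use the area and coarea formulas and Rademacher's theorem for Lipschitz functions [16, Ch. 3].

### A. Proof of Lemma 2

*Step 1: vanishing moments.* For a multi-index $k$ with support $J\subset[d]$, define

$$
M_k(c)=\int_0^Tx^k\Big(\prod_{j\in J}\partial_{c_j}\Big)\sigma(c^\top v)\,dt.
$$

We claim that every $M_k$ vanishes identically. For $k=0$, this is the hypothesis at $\theta=0$. For other $k$, we use the expansion

$$
\mathcal L_\lambda v=\sum_r\frac1{r!}\prod_j\psi(\theta_j,x_j)^{r_j}\;\partial_c^r\sigma(c^\top v),
$$

which converges uniformly in time for small $\theta$.

Consider the coefficient of $\prod_{j\in J}\theta_j^{k_j+1}$. Only multi-indices $r$ with support $J$ contribute to it. By (4), the coefficient of $\theta_j^{k_j+1}$ in $\psi(\theta_j,x_j)^{r_j}$ is a polynomial in $x_j$ without constant term, of degree at most $k_j+1-r_j$. For $r_j=1$, it is monic of degree $k_j$. After integration, the coefficient under consideration is therefore $M_k$ plus a linear combination of derivatives of functions $M_i$, where $i$ has support $J$ and $|i|<|k|$. This coefficient vanishes by hypothesis, so the claim follows by induction.

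Let $\mathcal D=\{n:\sigma^{(n)}(0)\ne0\}$, which is a set of odd integers. It is infinite, since a Lipschitz function that is odd and not linear is not a polynomial. Differentiating $M_k$ at $c=0$ gives

$$
\int_0^Tx^kv^r\,dt=0\qquad\text{if }|r|\in\mathcal D\text{ and }\operatorname{supp}k\subset\operatorname{supp}r.\tag{10}
$$

*Step 2: matching on level sets.* Put $Y=(v,\,v\odot x)$. For $j\in[d]$, let $\Lambda_j(\xi)$ be the set of $t\in\Lambda$ with $v_j(t)\ne0$ and $x_j(t)=\xi$. Its points are isolated, so it is countable. The area formula states that

$$
\int_0^Tf(t)|v_j(t)|\,dt=\int_{\mathbb R}\sum_{t\in\Lambda_j(\xi)}f(t)\,d\xi\tag{11}
$$

for Borel functions $f$ that are bounded or nonnegative. In particular, $\Lambda_j(\xi)$ is finite for a.e. $\xi$.

Let $\nu$ be a multi-index with $|\nu|+1\in\mathcal D$. The function

$$
\xi\mapsto\sum_{t\in\Lambda_j(\xi)}\operatorname{sign}(v_j(t))\,Y(t)^\nu
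$$

is integrable and compactly supported. By (11), its $i$-th moment is $\int x_j^iv_jY^\nu dt$, which is zero by (10). Hence the function vanishes a.e. Consequently, for a.e. $\xi$,

$$
\sum_{t\in\Lambda_j(\xi)}\operatorname{sign}(v_j(t))\,\big(\omega^\top Y(t)\big)^{n-1}=0\qquad\text{for all }\omega\in\mathbb R^{2d},\ n\in\mathcal D.
$$

Group the finitely many values of $Y$ on $\Lambda_j(\xi)$ into classes $\{Y_i,-Y_i\}$, and choose $\omega$ such that the numbers $|\omega^\top Y_i|$ are positive and distinct. The exponents $n-1$ are even and unbounded, so the sum of the signs in each class is zero. Since $v_j$ is a coordinate of $Y$, the values $Y_i$ and $-Y_i$ occur equally often.

*Step 3: the pairing.* If $v_j(t)\ne0$, then every $s\in\Lambda$ with $Y(s)=\pm Y(t)$ lies in $\Lambda_j(x_j(t))$. By (11), the exceptional levels in Step 2 account for a null set of times with $v_j\ne0$. Thus, for a.e. $t\in\Lambda$ with $v(t)\ne0$, the sets

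$$
\{s\in\Lambda:Y(s)=Y(t)\}\qquad\text{and}\qquad\{s\in\Lambda:Y(s)=-Y(t)\}
$$

are finite and have the same size. Whenever this is the case, let $\iota$ exchange their elements in increasing order. Let $\iota$ be the identity elsewhere.

This defines an involution. It is Borel by the Lusin–Novikov theorem [14, Thm. 18.10], according to which a Borel set with countable sections is a countable union of Borel graphs. It permutes each $\Lambda_j(\xi)$ and preserves $|v_j|$. By (11), applied to indicator functions divided by $|v_j|$, it therefore preserves Lebesgue measure. Finally, $Y\circ\iota=-Y$ a.e., which gives both $v\circ\iota=-v$ and $v\odot(x\circ\iota-x)=0$. ∎

### B. Proof of Lemma 3

The equation $p_\lambda(t)=0$ is a nontrivial affine equation in $c$, so it holds only on a null set. We may therefore restrict attention to the set $\Omega$ of parameters with $p_\lambda(t)\ne0$ and $\theta_j\notin\pi\mathbb Z$ for all $j$. Define $D(s,\lambda)=y_\lambda(s)-y_\lambda(t)$ and

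$$
E(s,\lambda)=\sum_j\Big[\big(c_j+\psi(\theta_j,x_j(s))\big)v_j(s)+\big(c_j+\psi(\theta_j,x_j(t))\big)v_j(t)\Big].
$$

Since $\sigma$ is odd and injective, the premise of the implication in the lemma is $D=E=0$. For given $s$, write $\Delta=x(s)-x(t)$ and $b=v(s)+v(t)$. Then $\nabla_cE=b$ and

$$
\nabla_cD\big|_{c=0}=\sigma'(0)\Delta\qquad\text{for }\theta\in\pi\mathbb Z^d.\tag{12}
$$

Hence, for each fixed $s$, the implication fails only for a null set of $\lambda$. The task is to treat all $s$ at once.

Let $\mathcal C$ be the set of $s\in\Lambda$ such that $v_j(s)\ne0$ and $x_j(s)=x_j(t)$ for some $j$. This set is countable, so it contributes only a null set of parameters. If $v(s)=0$, then $E\ne0$ on $\Omega$. It therefore suffices to prove that the Borel set

$$
\mathcal B=\{(s,\lambda):s\in\Lambda\setminus\mathcal C,\ v(s)\ne0,\ \lambda\in\Omega,\ D=E=0\}
$$

has a null projection onto the parameter space $\mathbb R^{2d}$.

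*Step 1: each section $\mathcal B_s$ is $\mathcal H^{2d-1}$-null.* Fix $s\in\Lambda\setminus\mathcal C$ with $v(s)\ne0$, and let $J$ be the support of $v(s)$. Then $\Delta_j\ne0$ for all $j\in J$. Suppose that $\mathcal H^{2d-1}(\mathcal B_s)>0$.

*Case $b\ne0$.* The set $\{E=0\}$ is the graph of an analytic function on $\mathbb R^{2d-1}$, so $D$ vanishes on all of it. At $\theta=0$, this gives $D=0$ for all $c\perp b$. By (12), $\Delta=\kappa b$ for some $\kappa\in\mathbb R$.

Fix $j\in J$, take $\theta=\epsilon e_j$, and let $c$ be the multiple of $b$ that solves $E=0$. By (4), both $\psi(\epsilon,\cdot)$ and $c$ are $O(\epsilon^2)$. Since $\sigma(r)=\sigma'(0)r+O(r^3)$, we obtain

$$
0=\frac{D}{\sigma'(0)}=c^\top\Delta+\int_{x_j(t)}^{x_j(s)}\psi(\epsilon,\xi)\,d\xi+O(\epsilon^6).
$$

Using $c^\top\Delta=\kappa c^\top b$ and $E=0$, this becomes $\mathcal Q(\psi(\epsilon,\cdot))=O(\epsilon^6)$, where

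$$
\mathcal Q(f)=\int_{x_j(t)}^{x_j(s)}f(\xi)\,d\xi-\kappa v_j(s)f(x_j(s))-\kappa v_j(t)f(x_j(t)).
$$

By (4), $\mathcal Q(q_1)=\mathcal Q(q_2)=0$. Also, $\mathcal Q(1)=\Delta_j-\kappa b_j=0$. Thus $\mathcal Q$ vanishes on all polynomials of degree at most two. However, its value on $(\xi-x_j(t))(x_j(s)-\xi)$ is $\Delta_j^3/6\neq0$. This is a contradiction.

*Case $b=0$.* Now $E=\sum_{j\in J}E_j(\theta_j)$. By (3), with $z=-\cot\theta_j$,

$$
E_j(\theta_j)=v_j(s)\big[\arctan(z+x_j(s))-\arctan(z+x_j(t))\big].
$$

The function $E_j$ vanishes exactly on $\pi\mathbb Z$. Between consecutive zeros it has exactly one critical point, given by $z=-(x_j(s)+x_j(t))/2$. If $\theta_j$ is fixed at such a point, then $E$ does not vanish identically, as one sees by setting the other angles to zero. These hyperplanes therefore meet $\{E=0\}$ in $\mathcal H^{2d-1}$-null sets.

Removing them and the hyperplanes $\theta_j\in\pi\mathbb Z$, for $j\in J$, leaves countably many cells. On each cell, we can replace $(\theta_j)_{j\in J}$ by the analytic coordinates $(E_j)_{j\in J}$. These range over an open box with a corner at the origin, and in these coordinates $\{E=0\}$ is a convex, relatively open subset of a hyperplane.

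In some cell, $D$ vanishes on a part of this subset of positive measure, and hence on all of it. Set $\theta_j=0$ for $j\notin J$, and scale the vector $(E_j)_{j\in J}$ to zero. In the limit, $D=0$ for some $\theta\in\pi\mathbb Z^d$ and all $c$. By (12), $\Delta=0$, which is again a contradiction.

*Step 2: covering by Lipschitz graphs.* Let $(s,\lambda)\in\mathcal B$. Since $s$ is a Lebesgue point, $\partial_sD(s,\lambda)=p_\lambda(s)=-p_\lambda(t)\ne0$. Hence there is an integer $n\ge\max\{1,\|\lambda\|\}$ such that

$$
|D(s',\lambda)|\ge|s'-s|/n\qquad\text{for all }s'\in[0,T]\text{ with }|s'-s|\le1/n.\tag{13}
$$

By (12), $D(s,\cdot)$ is not identically zero, so it vanishes to finite order at $\lambda$. Thus there is a multi-index $\nu$ such that $K=\partial_\lambda^\nu D$ satisfies

$$
K(s,\lambda)=0,\qquad\nabla_\lambda K(s,\lambda)\ne0.\tag{14}
$$

Cover $\mathcal B$ by countably many Borel subsets on each of which $n$ and $\nu$ are fixed and $s$ stays in an interval of length $1/n$. For two points $(s,\lambda)$ and $(s',\lambda')$ of one subset, (13) gives

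$$
|s'-s|/n\le|D(s',\lambda)-D(s',\lambda')|\le C_n\|\lambda-\lambda'\|.
$$

The subset is therefore the graph $s=S(\lambda)$ of a Lipschitz function on a measurable set $U\subset\mathbb R^{2d}$. Extend $S$ to a Lipschitz function on $\mathbb R^{2d}$.

*Step 3: each set $U$ is null.* By the coarea formula and Step 1,

$$
\int_U\|\nabla S\|\,d\lambda=\int_{\mathbb R}\mathcal H^{2d-1}\big(U\cap S^{-1}(s)\big)\,ds=0.
$$

Suppose that $U$ has positive measure. Then it contains a density point $\lambda$ at which $S$ is differentiable with $\nabla S(\lambda)=0$. By (F1), $K$ is Lipschitz in $s$, locally uniformly in $\lambda$. For $\lambda'\in U$ tending to $\lambda$, we thus have

$$
0=K(S(\lambda'),\lambda')=\nabla_\lambda K(S(\lambda),\lambda)^\top(\lambda'-\lambda)+o(\|\lambda'-\lambda\|).
$$

Since $\lambda$ is a density point of $U$, this forces $\nabla_\lambda K(S(\lambda),\lambda)=0$, which contradicts (14). Hence every $U$ is null, and so is the projection of $\mathcal B$. ∎
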